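# The Limits of Model-Based Synthetic Nulls: A Sharp Threshold for Calibrating FDR over All Gene-Level Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nullstrap-DE calibrates the false discovery rate (FDR) of a differential expression method by running it again on synthetic genes drawn from a fitted null model. We determine how well this strategy can work as an add-on to an arbitrary gene-level statistic. We allow every rule for choosing the synthetic parameters, including rules that pool all genes, provided the rule is fixed before the statistic. The setting is a negative binomial model with $n$ samples, $p$ independent genes, known size factors, and $r$ nuisance parameters per gene in a compact range. We assume $\log p=o(n)$, a diverging number of discoveries, and a target level $q\le 2^{-r/2-1}$. Asymptotic FDR control for all statistics is possible if and only if $p/n^{r/2}\to\infty$. If $p/n^{r/2}\to0$, the minimax FDR converges to exactly $2^{r/2}q$. If $p/n^{r/2}\to N$, its limiting excess over $q$ is of order $qN^{-1/2}$ for large $N$, up to powers of $\log N$. The lower bounds use only Wald statistics with a filter on the fitted nuisance parameters. The upper bound for large $N$ comes from a new generator, which samples from the lightest Gaussian mixture lying above a kernel estimate.

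## 1 Introduction

Parametric methods for differential expression (DE), such as DESeq2 [1] and edgeR [2], combine fitting, filtering and testing, and the null distribution of the resulting statistic can be hard to derive. Jiang, Wang and Li [3], building on Nullstrap [4], proposed simulating it. Their procedure, Nullstrap-DE, draws a synthetic null copy of each gene from the fitted model. It then estimates the number of false discoveries by counting the synthetic statistics above a threshold. The generator does not depend on the statistic, which makes the procedure attractive as a general add-on.

Theorem 1 of [3] bounds the FDR by $q(1+c_1\log p/\sqrt s+c_2\gamma_{n,p})$. Here $s$ is the number of DE genes and $\gamma_{n,p}$, typically of order $\sqrt{\log p/n}$, is the estimation error. The proof also uses a condition introduced in a remark: the expected synthetic count must be at least $1-O(\gamma_{n,p})$ times the expected null count. How general the guarantee can be depends on whether some way of fitting the null model secures this condition for every statistic.

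Earlier work points in both directions. For one dataset, Awan and Cai [5] showed that sampling from an efficient fit doubles the variance of the refitted parameter, so the synthetic and real laws stay apart in total variation. Robins, van der Vaart and Ventura [6] analyzed plug-in calibration of asymptotically normal statistics. With many units, however, the distribution of the nuisance parameters can be learned. Ignatiadis and Sen [7] and Ignatiadis and Ma [8] use this to calibrate particular conditional $p$-values, even at a fixed sample size. A third approach replaces sampling from a fitted model by conditional sampling [9] or by pooled permutations and other invariances [10, 11]. To our knowledge, no previous result bounds the FDR from below over all ways of fitting the null model, or says how many genes are needed for pooling to protect every statistic.

We answer both questions under the assumptions of Section 2. With $r$ nuisance parameters per gene, the critical number of genes is $n^{r/2}$, the order of the number of statistically distinguishable nuisance values. Far below it, the best possible inflation factor is exactly $2^{r/2}$, and pooling gains nothing. Far above it, the inflation can be removed. When $p/n^{r/2}$ has a large finite limit $N$, the best relative excess is $N^{-1/2}$ up to logarithms. The relevant quantity is therefore $n^{r/4}/\sqrt p$, which, unlike $\gamma_{n,p}$, increases with the sample size.

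Our generator starts from a flat-top kernel estimate [12], a type known to be nearly unbiased for Gaussian mixtures [13]. The new step is to majorize this estimate by a mixture of least mass, which protects rare events as well as common ones. The lower bound at finite $N$ is a three-point argument in the spirit of constrained risk inequalities [14].

Section 2 gives the model and the generator, and Section 3 states the results. All proofs are in the Supplementary Methods.

## 2 Methods

### 2.1 NB-GLM with Gene-Specific Nuisance Parameters

We use the two-condition negative binomial generalized linear model (NB-GLM)

$$
Y_{ij}\overset{\rm ind}{\sim}\mathrm{NB}(\mu_{ij},\phi_j),\qquad \log\mu_{ij}=\log s_i+\alpha_j+x_i\beta_j+\mathbf z_i^\top\boldsymbol\gamma_j ,
$$

with $x_i\in\{0,1\}$, $\mathbf z_i\in\mathbb R^d$ and known size factors $s_i$. The null genes form the set $\mathcal S_0=\{j:\beta_j=0\}$.

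The nuisance parameter is $\eta_j=(\alpha_j,\boldsymbol\gamma_j,\phi_j)$, of fixed dimension $r=d+2$. We also allow a known common dispersion, in which case $\eta_j=(\alpha_j,\boldsymbol\gamma_j)$ and $r=d+1$. Write $\theta=(\eta,\beta)$, let $P_\theta$ be the law of one gene's count vector, and abbreviate $P_{(u,0)}$ to $P_u$.

**Assumption 1 (Design and parameter range).** The vectors $(\log s_i,x_i,\mathbf z_i)$ are bounded. Their empirical distribution has a weak limit under which $(1,x,\mathbf z)$ has a nonsingular second-moment matrix. Each $\theta_j$ lies in $\Theta=H\times[-b,b]$, where $b>0$ and $H$ is a compact box with nonempty interior. Models are fitted over $\Theta^+=H^+\times[-2b,2b]$, where $H^+$ is any fixed compact box of valid parameters (positive dispersions) containing $H$ in its interior.

Let $\hat\theta=(\hat\eta,\hat\beta)$ be the maximum likelihood estimate (MLE), and let $\hat\eta^0$ be the MLE under $\beta=0$. Let $I(\theta)$ be the limiting Fisher information per sample. The nuisance blocks of $I(\eta,0)$ and $I(\eta,0)^{-1}$ are $J(\eta)$ and $\Sigma(\eta)$. We write $\varphi$ for the standard normal density on $\mathbb R^r$ and $\varphi_u$ for the $N(0,J(u)^{-1})$ density.

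### 2.2 Generators and Their Worst-Case FDR

**Definition 1 (Model-based generator).** A generator $\mathcal G$ is any possibly randomized map from the whole count matrix $\mathbf Y$ to parameters $\tilde\eta_1,\dots,\tilde\eta_p\in H^+$. Given these, the synthetic genes $\widetilde Y_j\sim P_{\tilde\eta_j}$ are drawn independently.

Nullstrap-DE takes $\tilde\eta_j=\hat\eta_j$. Shrinkage estimates, posterior draws and draws from an estimated prior are also generators.

A *gene-level statistic* is any function $T:\mathbb N^n\to[0,\infty)$, applied to real and synthetic genes alike. Put

$$
\widehat V(t)=\#\{j:T(Y_j)\ge t\},\quad V(t)=\#\{j\in\mathcal S_0:T(Y_j)\ge t\},\quad \widetilde V(t)=\#\{j:T(\widetilde Y_j)\ge t\}.
$$

Following [3], let $\tau$ be the smallest positive observed statistic with $\widetilde V(\tau)\le q\widehat V(\tau)$, and select the genes with $T(Y_j)\ge\tau$. If there is no such value, set $\tau=\infty$. Define

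$$
\mathrm{FDR}_n(\mathcal G)=\sup_{T}\ \sup_{\theta_1,\dots,\theta_p\in\Theta}\mathbb E\left[\frac{V(\tau)}{\widehat V(\tau)\vee1}\,\mathbf 1\{\widehat V(\tau)\ge m\}\right],\qquad \mathrm{FDR}_n^*=\inf_{\mathcal G}\mathrm{FDR}_n(\mathcal G).
$$

The expectation is the FDR when lists of fewer than $m$ genes are withheld. This convention replaces the assumption in [3] that there are many strong signals, and $m$ may grow arbitrarily slowly. Our lower bounds also hold for the ordinary FDR, which is at least as large.

**Assumption 2 (Growth and level).** As $n\to\infty$, we have $m\to\infty$, $m=o(p)$, $\log p=o(n)$ and $p/n^{r/2}\to N\in[0,\infty]$. The level $q\in(0,2^{-r/2-1}]$ is fixed.

At $q=0.05$, the last condition allows $r\le6$.

### 2.3 The Least-Majorant Generator

Fix a real Schwartz function $K$ on $\mathbb R^r$ whose Fourier transform equals one on the unit ball, and put $K_\lambda(x)=\lambda^rK(\lambda x)$. Let $\psi$ be the probability density proportional to $(1+|x|)^{-r-1}$, and let $\Pi$ be the projection onto $H^+$.

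To *$\delta$-jitter* a point $u$ is to replace it, with probability $\delta/(1+\delta)$, by $\Pi(u+v/\sqrt n)$ with $v\sim\psi$. Finally, put

$$\zeta(\eta,\beta)=\eta+J(\eta)^{-1}I_{\eta\beta}(\eta,0)\,\beta .$$

For a null gene, $\zeta(\hat\theta)$ agrees with $\hat\eta^0$ to first order.

> **Algorithm 1: The least-majorant generator**
>
> **Input:** counts, design and $\delta\in(0,1/2]$. Set $\lambda=\lceil C_0\sqrt{\log(1/\delta)}\rceil$, where $C_0$ is a large constant depending on the model.
>
> **Step 1: Fit each gene.** Compute $X_j=\sqrt n\,\zeta(\hat\theta_j)$ and $A_j=\mathbf 1\{|\hat\beta_j|\le n^{-1/4}\}$.
>
> **Step 2: Form a kernel estimate.** Put $\hat f=\sum_jk_j$, where $k_j(x)=A_jK_\lambda(x-X_j)+\delta\psi(x-X_j)$.
>
> **Step 3: Majorize it.** Find a nonnegative measure $\widehat G$ on $H^+$ of least total mass $|\widehat G|$ such that
> $$\int\varphi_u(x-\sqrt n\,u)\,d\widehat G(u)\ge\hat f(x)\quad\text{for all }x\in\sqrt n\,H^+. \tag{1}$$
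>
> **Step 4: Sample.** Draw $p$ points independently from $\widehat G/|\widehat G|$, and $\delta$-jitter each one. If $\widehat G=0$, return any fixed parameters.

Step 3 is a linear program over measures, and its minimum exists by weak compactness. The data take countably many values, so any choice of minimizer is measurable.

## 3 Results

### 3.1 All Statistics Can Be Calibrated Exactly When $p\gg n^{r/2}$

**Theorem 1.** Under Assumptions 1 and 2, the following hold.

**(a)** If $N=0$, then $\mathrm{FDR}_n^*\to2^{r/2}q$. For every $N$, $\limsup\mathrm{FDR}_n^*\le2^{r/2}q$.

**(b)** If $N<\infty$ and $\bar N=N+2$, then

$$
q\left(1+\frac{c}{\sqrt{\bar N}\,(\log\bar N)^{r/4}}\right)\le\liminf\mathrm{FDR}_n^*\le\limsup\mathrm{FDR}_n^*\le q\left(1+\frac{C(\log\bar N)^{r/2}}{\sqrt{\bar N}}\right),
$$

where $c,C>0$ depend only on the model in Assumption 1.

**(c)** If $N=\infty$, then $\mathrm{FDR}_n^*\to q$.

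In particular, asymptotic control at level $q$ is possible if and only if $N=\infty$.

The value in (a) is approached by jittering each gene's null MLE. So when $N=0$, no use of the other genes improves on gene-by-gene fitting. Algorithm 1 gives the upper bounds for large and infinite $N$.

**Remark 1 (Power).** Changing the generator preserves the power guarantee of [3]. By Lemma 1(b), with probability at least $1-1/p$, all real and synthetic $\hat\beta$'s are within $\gamma=C\sqrt{\log p/n}$ of their targets. For $T=|\hat\beta|$, every gene with $|\beta_j|>2\gamma$ is then selected.

### 3.2 Filtered Wald Statistics Suffice for the Lower Bounds

Let $W=\sqrt n\,\hat\beta/\hat\nu$ be the Wald statistic, where $\hat\nu^2=(I(\hat\theta)^{-1})_{\beta\beta}$. All our lower bounds use statistics of the form

$$
T_B=|W|\cdot\mathbf 1\{\hat\eta^0\in B\ \text{ or }\ |\hat\beta|>b/2\},\qquad B\subset H. \tag{2}
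$$

Genes are screened on their fitted nuisance parameters, and large fold changes are exempt from the screen. Under the null, $\hat\eta^0$ and $W$ are asymptotically independent, so this is an asymptotic form of independent filtering [15]. The unfavorable set $B$ depends on the true nuisance parameters.

**Remark 2.** In our examples a fixed positive fraction of genes have $\beta_j=b$, and the rest are null. These examples meet the stated hypotheses of Theorem 1 in [3]. To see this, take $\hat\beta$ times the indicator in (2) as the estimator and $\hat\nu$ as its standard error; the factor $\sqrt n$ does not affect selection. Estimation accuracy follows from Lemma 1(b). The beta-min condition, independence and $\log p=o(\sqrt s)$ are immediate.

The additional condition used in that proof therefore cannot be dropped. For $N<\infty$, no model-based generator makes the theorem's conclusion hold for all such estimators.

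### 3.3 The Original Generator Is Inflated for Every Number of Genes

**Proposition 1.** Under Assumptions 1 and 2, for every $N\in[0,\infty]$, the generator $\tilde\eta_j=\hat\eta_j$ satisfies

$$
\liminf\mathrm{FDR}_n(\mathcal G)\ge\min\Big\{\tfrac12,\ q\max_{\eta\in H}\det\big(\mathrm{Id}+J(\eta)\Sigma(\eta)\big)^{1/2}\Big\}\ge2^{r/2}q .
$$

For two equal groups with equal size factors, known dispersion and no covariates, $J\Sigma=2$, so the determinant factor is $\sqrt3$. In the same model, the minimax factor is $\sqrt2$ when $p\ll\sqrt n$ and one when $p\gg\sqrt n$.

## 4 Discussion

Consistent estimation of the null model is not enough to calibrate every statistic. A statistic can resolve nuisance parameters on the scale $n^{-1/2}$, which is also the scale of the estimation error. Removing that error in the worst case requires many genes per distinguishable nuisance value. With only a mean and a dispersion, the requirement is $p\gg n$. With three further covariates it is $p\gg n^{5/2}$, and far below this scale a nominal level of $0.05$ has minimax FDR about $0.28$.

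These are worst-case statements. They do not assert inflation for the unfiltered Wald test, and they do not restrict generators tailored to one statistic or the conditional samplers of [9–11]. Our upper bounds do not cover estimated size factors or statistics that share information across the genes being tested. They also require the same function $T$ on both datasets, whereas Algorithm 1 of [3] reuses the original dispersion estimates on the synthetic data. This difference disappears when the dispersion is known.

Two quantitative questions remain. One is the exact power of the logarithm in Theorem 1(b). The other is the rate of convergence in (c), since (b) takes $n\to\infty$ at a fixed $N$.

## S1 Supplementary Methods

Constants $c,C$ depend only on the model and may change from line to line. Subscripts show further dependence. Statements are made for large $n$, with all tolerances held fixed.

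An event is *overwhelming* if it fails with probability at most $e^{-c'n}$, uniformly in the parameter, where $c'>0$ may depend on the tolerances. Since $\log p=o(n)$, such an event holds for all genes at once with probability $1-o(1)$.

### S1.1 Auxiliary Lemmas

The first lemma collects standard likelihood facts in the uniform form we need. Let $\ell$ be the log-likelihood of one gene.

**Lemma 1 (Likelihood estimates).** Under $P_\theta$ with $\theta\in\Theta^+$, the following hold.

(a) For $\epsilon>0$ and sufficiently small $\rho>0$, it is overwhelming that, for all $\theta'\in\Theta^+$,
$$\|n^{-1}\nabla^2\ell(\theta')+I(\theta)\|\le\epsilon\ \text{ if }|\theta'-\theta|\le\rho,\qquad \ell(\theta')\le\ell(\theta)-c_\rho n\ \text{ if }|\theta'-\theta|\ge\rho .$$

(b) $\mathbb P(\sqrt n|\hat\theta-\theta|>t)\le Ce^{-ct^2}$ for all $t>0$. If $\beta=0$, the same holds for $\hat\eta^0-\eta$.

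(c) Uniformly on compact subsets of the interior of $\Theta^+$, the score $S=\nabla\ell(\theta)/\sqrt n$ converges in law to $N(0,I(\theta))$, and $\sqrt n(\hat\theta-\theta)=I(\theta)^{-1}S+o_P(1)$. If $\beta=0$, then $\sqrt n(\hat\eta^0-\eta)=J(\eta)^{-1}S_\eta+o_P(1)$.

*Proof.* The log mass function of one count is

$$\sum_{l<y}\log(1+l\phi)-\log y!+y\log\mu-(y+\phi^{-1})\log(1+\phi\mu).$$

Its parameter derivatives of orders one to three are bounded by $C(1+y)$, and the counts have a uniformly bounded exponential moment. Apply Bernstein's inequality on a finite net of $\Theta^+$. It is then overwhelming that $n^{-1}\{\ell(\theta')-\ell(\theta)\}$ and $n^{-1}\nabla^2\ell(\theta')$ are within any fixed tolerance of their means, uniformly in $\theta'$.

By Assumption 1, these means converge uniformly to continuous functions of $(\theta,\theta')$. The first limit is minus a Kullback–Leibler divergence, and it is negative off the diagonal by identifiability. The second equals $-I(\theta)$ on the diagonal. Compactness gives (a).

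The matrix $I(\theta)$ is continuously differentiable. It is positive definite because the design is nonsingular and the dispersion score is nonconstant and orthogonal to the mean scores.

On the event in (a), with $\epsilon$ small,

$$0\le\ell(\hat\theta)-\ell(\theta)\le\sqrt n\,|S|\,|\hat\theta-\theta|-cn|\hat\theta-\theta|^2 .$$

Hence $\sqrt n|\hat\theta-\theta|\le C|S|$. Only $t\le C\sqrt n$ matters, so Bernstein's inequality for $S$ gives (b). Lyapunov's theorem and a Taylor expansion of the score equation give (c). The same arguments apply with $\beta$ fixed at zero. ∎

Since $S_\eta$ is uncorrelated with $(I^{-1}S)_\beta$, it is asymptotically independent of $\hat\beta$.

**Lemma 2 (Relative concentration of counts).** Let $(\xi_j^+,\xi_j^-)$ be independent pairs of nonincreasing random functions from $(0,\infty)$ to $[0,M]$. Put $\xi_j=\xi_j^+-\xi_j^-$ and $e=\sum_j\mathbb E\xi_j$, and suppose $\mathbb E(\xi_j^++\xi_j^-)\le M\,\mathbb E\xi_j$ pointwise. For $\epsilon\in(0,1)$ and any $m>0$, with probability at least $1-C_{M,\epsilon}/m$,

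$$\Big|\sum_j\xi_j(t)-e(t)\Big|\le\epsilon\{e(t)+m\}\quad\text{for all }t>0 .$$

*Proof.* First suppose $\xi_j^-=0$. For $k\ge0$, put $m_k=m(1+\epsilon)^k$ and consider the interval on which $m_k\le e(t)+m<m_{k+1}$. There, $\sum_j\xi_j(t)$ lies between $\sum_j\inf\xi_j$ and $\sum_j\sup\xi_j$.

By monotone convergence, both sums have means in $[m_k-m,m_{k+1}-m]$. Their variances are at most $Mm_{k+1}$. By Chebyshev's inequality, each is within $\epsilon m_k$ of its mean except with probability $2M/(\epsilon^2m_k)$. Summing over $k$ proves the claim with $2\epsilon$ in place of $\epsilon$.

In general, apply this to $\xi_j^+$ and $\xi_j^-$ separately. The total error is at most $2\epsilon(Me+2m)$, and we rescale $\epsilon$. ∎

**Lemma 3 (Weighted convergence).** Suppose $\mathbb P(|Z_n|>t)\le Ce^{-ct^2}$ for all $t$.

(a) For all $x$, $\ c\psi(x)\le\mathbb E\psi(x-Z_n)\le\{\mathbb E\psi(x-Z_n)^2\}^{1/2}\le C\psi(x)$.

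(b) Suppose $(A_n,Z_n)$ converges in law to $(A,Z)$, with $A_n$ in a compact set. If $k(a,x)$ is continuous and $(1+|x|)^{r+2}|k(a,x)|$ is bounded, then
$$\sup_x\,|\mathbb Ek(A_n,x-Z_n)-\mathbb Ek(A,x-Z)|/\psi(x)\to0 .$$

*Proof.* The ratio $(1+|x-z|)/(1+|x|)$ lies between $(1+|z|)^{-1}$ and $1+|z|$. This gives (a). It also shows that both expectations in (b) are $O(\psi(x)/L)$ for $|x|>L$. On $|x|\le L$, the convergence is uniform because it holds along every convergent sequence $x_n$. ∎

The next lemma compares probabilities of individual count vectors. This is what allows an arbitrary statistic. Put

$$X(y)=\sqrt n\,\hat\eta^0(y),\qquad P_u^\psi=\int\psi(v)P_{\Pi(u+v/\sqrt n)}\,dv .$$

**Lemma 4 (Gaussian shape of the null likelihood).** For small $\epsilon>0$, there are weights $\omega(y)>0$ and a set $\mathcal Y\subset\mathbb N^n$, overwhelming under every $P_\eta$ with $\eta\in H$, with the following properties. For $y\in\mathcal Y$ and $x=X(y)-\sqrt n\,u$,

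$$|P_u(y)/\omega(y)-\varphi_u(x)|\le\epsilon\psi(x)\qquad(u\in H^+), \tag{S1}$$

$$P_u^\psi(y)\ge c_1\omega(y)\psi(x)\qquad(u\in\mathbb R^r). \tag{S2}$$

The constant $c_1>0$ does not depend on $\epsilon$.

*Proof.* Put $\omega(y)=P_{\hat\eta^0}(y)/\varphi_{\hat\eta^0}(0)$. Let $\mathcal Y$ consist of the $y$ for which (S1) holds and $\hat\eta^0(y)$ is at least $n^{-1/2}$ from the boundary of $H^+$.

Fix $\eta\in H$, and take the event of Lemma 1(a) with tolerance $\epsilon'$. Choose $\rho$ so small that the $\rho$-ball around $\eta$ lies in the interior of $H^+$ and $J$ varies by at most $\epsilon'$ on it. By Lemma 1(b), we may also assume $|\hat\eta^0-\eta|\le\rho/2$.

If $|u-\eta|\le\rho$, expansion at $\hat\eta^0$ gives

$$\big|\log\{P_u(y)/P_{\hat\eta^0}(y)\}+x^\top J(u)x/2\big|\le\epsilon'|x|^2 .$$

Also $\varphi_{\hat\eta^0}(0)/\varphi_u(0)=1+O(\epsilon')$. The left side of (S1) is thus at most $C\epsilon'(1+|x|^2)e^{-c|x|^2}\le C\epsilon'\psi(x)$.

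If $|u-\eta|>\rho$, both terms on the left of (S1) are exponentially small in $n$, while $\psi(x)\ge cn^{-(r+1)/2}$. Taking $\epsilon'$ small shows that $\mathcal Y$ is overwhelming.

For (S2), restrict the integral defining $P_u^\psi$ to $|v-x|\le1$. There $u+v/\sqrt n\in H^+$ and $\psi(v)\ge c\psi(x)$, and (S1) gives $P_{u+v/\sqrt n}(y)\ge c\,\omega(y)$. ∎

When $\epsilon\le c_1\delta/2$, the two bounds combine to give

$$P_u(y)+\delta P_u^\psi(y)\ge\omega(y)\{\varphi_u(x)+\tfrac12c_1\delta\psi(x)\},\qquad y\in\mathcal Y,\ u\in H^+. \tag{S3}$$

The left side is $1+\delta$ times the probability of $y$ after $u$ has been $\delta$-jittered.

### S1.2 Proof of the Upper Bounds in Theorem 1

Throughout, $\delta$ is fixed, and Lemma 4 is used with $\epsilon$ a sufficiently small multiple of $\delta$. Uniformity in the parameters when applying Lemma 3(b) follows by passing to convergent subsequences.

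#### The bound $2^{r/2}q$

Let $\tilde\eta_j$ be the $\delta$-jitter of $\hat\eta^0_j$, and let $\widetilde P_j$ be the unconditional law of $\widetilde Y_j$. The synthetic genes are independent.

Take $j\in\mathcal S_0$, $y\in\mathcal Y$ and $x=X(y)-\sqrt n\,\eta_j$. Averaging (S3) over $u=\hat\eta_j^0$ and using Lemma 3 gives

$$(1+\delta)\widetilde P_j(y)\ge\omega(y)\{(\varphi_{\eta_j}*\varphi_{\eta_j})(x)+c\delta\psi(x)\}\ge2^{-r/2}P_{\eta_j}(y).$$

The last step uses $\varphi_u*\varphi_u\ge2^{-r/2}\varphi_u$ and (S1). Hence, uniformly in $T$ and $t$,

$$\mathbb EV(t)\le2^{r/2}(1+\delta)\,\mathbb E\widetilde V(t)+o(1).$$

Apply Lemma 2 to $V$ and $\widetilde V$, and use $\widetilde V(\tau)\le q\widehat V(\tau)$. On the event $\widehat V(\tau)\ge m$, the false discovery proportion is at most $2^{r/2}(1+\delta)q+o_P(1)$. Since $\delta$ is arbitrary, $\limsup\mathrm{FDR}_n^*\le2^{r/2}q$.

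#### The bound for Algorithm 1

Here we assume $N>0$.

**Step 1: Bias of the kernel estimate.** Put $\bar X_j=\sqrt n\,\zeta(\theta_j)$. Since $\zeta$ is Lipschitz, $X_j-\bar X_j$ has the tail bound required in Lemma 3. Define

- $w_j=1$ if $\beta_j=0$;
- $w_j=\mathbb EA_j$ if $0<|\beta_j|\le2n^{-1/4}$;
- $w_j=0$ otherwise.

If $w_j>0$, then $\zeta(\theta_j)\in H^+$, and we put $f_j(x)=w_j\varphi_{\zeta(\theta_j)}(x-\bar X_j)$. Otherwise put $f_j=0$. We claim that, uniformly in $x$ and $\theta_j$,

$$|\mathbb E[A_jK_\lambda(x-X_j)]-f_j(x)|\le\{Ce^{-c\lambda^2}+o(1)\}\,\psi(x-\bar X_j). \tag{S4}$$

If $|\beta_j|>2n^{-1/4}$, then $\mathbb EA_j\to0$, and (S4) follows from Cauchy–Schwarz and Lemma 3(a).

Otherwise, pass to a subsequence with $\theta_j\to(\eta,0)$ and $w_j\to w$. The Jacobian of $\zeta$ at $(\eta,0)$ is $J^{-1}[I_{\eta\eta},I_{\eta\beta}]$, so $X_j-\bar X_j=J^{-1}S_\eta+o_P(1)$. The variable $A_j$ indicates that $\sqrt n(\hat\beta_j-\beta_j)$ lies in a deterministic interval. Thus $(A_j,X_j-\bar X_j)$ converges to an independent pair with laws Bernoulli$(w)$ and $N(0,J(\eta)^{-1})$.

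By Lemma 3(b), the expectation in (S4) equals $w(K_\lambda*\varphi_\eta)(x-\bar X_j)$ up to $o(1)\psi(x-\bar X_j)$. The Fourier transform of $K_\lambda*\varphi_\eta-\varphi_\eta$ vanishes on the ball of radius $\lambda$. Its derivatives up to order $r+1$ therefore have $L^1$ norm at most $Ce^{-c\lambda^2}$. Fourier inversion gives $|K_\lambda*\varphi_\eta-\varphi_\eta|\le Ce^{-c\lambda^2}\psi$, which proves (S4).

Choose $C_0$ so that $Ce^{-c\lambda^2}$ is a small multiple of $\delta$. Then (S4) and Lemma 3(a) give

$$\mathbb Ek_j(x)\ge f_j(x)+c\delta\psi(x-\bar X_j),\qquad \mathbb E|k_j(x)|\le C_\delta\,\mathbb Ek_j(x). \tag{S5}$$

**Step 2: The inflation is bounded by the mass.** For a statistic $T$, define

$$\xi_j^\pm(t)=\sum_{y\in\mathcal Y:\,T(y)\ge t}\omega(y)\,[k_j(X(y))]_\pm,\qquad \Xi=\sum_j(\xi_j^+-\xi_j^-).$$

We have $|k_j(x)|\le C_\delta\psi(x-X_j)$. Summing (S2) over $y$ with $u=X_j/\sqrt n$ shows that $\xi_j^\pm\le C_\delta/c_1$. Together with (S5), this verifies the hypotheses of Lemma 2.

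By (S5), each gene contributes a nonnegative amount to $\mathbb E\Xi(t)$. By (S5) and (S1), a null gene contributes at least $P_{\eta_j}(\{T\ge t\}\cap\mathcal Y)$. Thus

$$\mathbb EV(t)\le\mathbb E\Xi(t)+o(1).$$

On the other hand, (1) and (S3) give, for every dataset,

$$\Xi(t)=\sum_{y\in\mathcal Y:\,T(y)\ge t}\omega(y)\hat f(X(y))\le\int(P_u+\delta P_u^\psi)(T\ge t)\,d\widehat G(u)=\Gamma\,\mathbb E[\widetilde V(t)\mid\mathbf Y],$$

where $\Gamma=(1+\delta)|\widehat G|/p$.

Apply Lemma 2, with a small tolerance $\kappa$, to $V$, to $\Xi$, and conditionally on $\mathbf Y$ to $\widetilde V$. With probability $1-o(1)$,

$$V(t)\le(1+C\kappa)\Gamma\,\widetilde V(t)+C\kappa(1+\Gamma)m\quad\text{for all }t>0 .$$

Setting $t=\tau$ and taking expectations yields

$$\mathbb E\left[\frac{V(\tau)}{\widehat V(\tau)\vee 1}\mathbf 1\{\widehat V(\tau)\ge m\}\right]\le q\,\mathbb E\Gamma+C\kappa(1+\mathbb E\Gamma)+o(1), \tag{S6}$$

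uniformly in $T$ and the parameters.

**Step 3: The mass is close to $p$.** Put

$$U(x)=\sum_j\{A_jK_\lambda(x-X_j)-\mathbb E[A_jK_\lambda(x-X_j)]\}.$$

By (S4),

$$\hat f-\sum_jf_j\le|U|+\delta\sum_j\{\psi(\cdot-X_j)+\psi(\cdot-\bar X_j)\}. \tag{S7}$$

Let $\Omega_i$ range over the unit lattice cubes meeting $\sqrt nH^+$. There are at most $Cn^{r/2}$ of them. Choose $u_i\in H^+$ with $\sqrt n\,u_i\in\Omega_i$, and let $d_i$ be the supremum over $\Omega_i$ of the right side of (S7).

Since $\varphi_{u_i}(x-\sqrt n\,u_i)\ge c$ on $\Omega_i$, the measure with masses $w_j$ at $\zeta(\theta_j)$ and $Cd_i$ at $u_i$ satisfies (1). Also, $\sum_i\sup_{\Omega_i}\psi(\cdot-x)\le C$ for every $x$. Therefore

$$|\widehat G|\le p+C\delta p+C\sum_i\sup_{\Omega_i}|U| .$$

On an interval of length $1/\lambda$, any smooth $g$ satisfies $\sup g^2\le2\lambda\int g^2+2\lambda^{-1}\int(g')^2$. Divide each $\Omega_i$ into cubes of side $1/\lambda$ and apply this in each coordinate:

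$$\sum_i\sup_{\Omega_i}U^2\le(2\lambda)^r\sum_{\alpha\in\{0,1\}^r}\lambda^{-2|\alpha|}\|\partial^\alpha U\|_2^2 .$$

Independence across genes gives $\mathbb E\|\partial^\alpha U\|_2^2\le p\|\partial^\alpha K_\lambda\|_2^2\le Cp\lambda^{r+2|\alpha|}$. By Cauchy–Schwarz,

$$\mathbb E|\widehat G|\le p+C\delta p+C\lambda^r\sqrt{p\,n^{r/2}} .$$

Insert this into (S6) and let $\kappa\to0$:

$$\limsup\mathrm{FDR}_n^*\le q\big\{1+C\delta+C(\log(1/\delta))^{r/2}N^{-1/2}\big\}.$$

For $4\le N<\infty$, take $\delta=N^{-1/2}$. For $N=\infty$, let $\delta\to0$. For $N<4$, the bound $2^{r/2}q$ suffices. This proves all the upper bounds. ∎

### S1.3 Proof of the Lower Bounds in Theorem 1

To bound $\liminf\mathrm{FDR}_n^*$, choose nearly optimal generators and pass to a subsequence. It then suffices to bound from below every $\Lambda>0$ such that

$$\limsup\mathrm{FDR}_n(\mathcal G_n)<q\Lambda\le\tfrac12 . \tag{S8}$$

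#### A necessary condition

The next lemma shows that FDR control forces the synthetic law of $\hat\eta^0$ to dominate its real law, up to the factor $\Lambda$. Its proof uses only the statistics (2).

**Lemma 5 (Domination).** Assume (S8). For every $\epsilon>0$ there is $\sigma\in(0,\epsilon)$ with the following property, for each fixed $L$ and all large $n$. Suppose that $s\in[\sigma p,2\sigma p]$ genes have $\beta_j=b$ and the rest are null. Let $F:H^+\to[0,1]$ be $L\sqrt n$-Lipschitz and vanish outside $H$, and put $\bar F(u)=\mathbb E_uF(\hat\eta^0)$. Then

$$\mathbb E\sum_{j=1}^p\bar F(\tilde\eta_j)\ge\Lambda^{-1}\sum_{j\in\mathcal S_0}\bar F(\eta_j)-\epsilon p .$$

*Proof.* Partition $H$ by a grid whose mesh is of order $h/\sqrt n$, with $h$ small and fixed. Approximate $F$ uniformly by a step function, and integrate over its level sets. It then suffices to prove the bound, with $\epsilon/2$ in place of $\epsilon$, for the indicator of any union $B$ of grid boxes. Put

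$$a=\frac1p\sum_{j\in\mathcal S_0}P_{\eta_j}(\hat\eta^0\in B),\qquad\tilde a=\frac1p\sum_{j=1}^pP_{\tilde\eta_j}(\hat\eta^0\in B).$$

Suppose that $\mathbb E\tilde a<a/\Lambda-\epsilon/2$ along a subsequence. In particular, $a>\Lambda\epsilon/2$.

Use the statistic $T_B$, and let $Q(t)=\mathbb P(|N(0,1)|\ge t)$. Uniformly in $u\in H^+$, $B$ and $t>0$,

$$P_u(T_B\ge t)=P_u(\hat\eta^0\in B)\,Q(t)+o(1).$$

For $u$ near $H$, this follows from Lemma 1(c), because by tightness only boundedly many boxes matter. For other $u$, both probabilities are $o(1)$. Lemma 2, applied conditionally in the synthetic case, now gives

$$V(t)/p=aQ(t)+o_P(1),\qquad\widetilde V(t)/p=\tilde aQ(t)+o_P(1),$$

uniformly in $t$. With probability $1-o(1)$, all DE genes have $T_B\ge c\sqrt n$.

Put $\sigma'=s/p$, and let $g$ be the largest number in $[0,1]$ with $\tilde ag\le q(\sigma'+ag)$. Then $g\ge q\sigma$. For fixed $\kappa\in(0,1)$, the threshold $t=Q^{-1}((1-\kappa)g)$ is positive and bounded, and

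$$q\widehat V(t)-\widetilde V(t)\ge p\{\kappa q\sigma-o_P(1)\}.$$

So with probability $1-o(1)$, every gene above $t$ is selected, including all $s\ge m$ DE genes.

Since $\kappa$ is arbitrary, the false discovery proportion is at least $ag/(\sigma'+ag)-o_P(1)$. This ratio equals $qa/\tilde a$ if $g<1$, and $a/(\sigma'+a)$ if $g=1$. In either case it is at least

$$\Big(1-\frac{4\sigma}{\Lambda\epsilon}\Big)\min\{1,\ qa/\tilde a\}.$$

Because $q\Lambda\le1/2$, we have $\min\{1,q/x\}\ge q\Lambda(2-\Lambda x)$ for all $x\ge0$. Apply this with $x=\tilde a/a$, whose mean is below $1/\Lambda$. We obtain

$$\mathrm{FDR}_n(\mathcal G_n)\ge\{1-4\sigma/(\Lambda\epsilon)\}\,q\Lambda-o(1).$$

For small $\sigma$, this contradicts (S8). ∎

**The lower bound in (c).** Put all null genes at one interior point of $H$, and take $F=1$ near that point. Lemma 5 gives $1\ge\Lambda^{-1}(1-2\epsilon)-\epsilon$. Hence $\Lambda\ge1$, for every $N$.

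#### Local coordinates

A *cell* of radius $D$ with center $u_l$ is the set

$$\mathcal C_l=\{u_l(v):|v|\le D\},\qquad u_l(v)=u_l+(nJ(u_l))^{-1/2}v .$$

For fixed $D$, at least $c_0n^{r/2}/D^r$ disjoint cells fit in $H$. When $\eta_j$ or $\tilde\eta_j$ lies in a cell, write $v_j$ or $\tilde v_j$ for its coordinate there. The DE genes are given any fixed nuisance value.

Let $F_l:\mathbb R^r\to[0,1]$ be uniformly Lipschitz and supported in $|v|\le D-R$. Apply Lemma 5 to the function $F$ that equals $F_l$ on cell $l$ and is zero elsewhere.

By Lemma 1(c), cell $l$ contributes $(F_l*\varphi)(v)+o(1)$ to $\bar F(u_l(v))$. By Lemma 1(b), all the cells not containing $u$ together contribute at most $Ce^{-cR^2}$ to $\bar F(u)$. Therefore

$$\frac1p\,\mathbb E\sum_l\sum_{j:\tilde\eta_j\in\mathcal C_l}(F_l*\varphi)(\tilde v_j)\ge\frac1{\Lambda p}\sum_l\sum_{j\in\mathcal S_0:\eta_j\in\mathcal C_l}(F_l*\varphi)(v_j)-2\epsilon-Ce^{-cR^2}. \tag{S9}$$

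This holds uniformly over configurations. We may thus let the $F_l$ depend on the configuration and average over a prior.

Let $S_l(y)$ be the gradient of $v\mapsto\log P_{u_l(v)}(y)$ at zero. For fixed $\kappa>0$, let $\mathcal Y_l$ be the set of $y$ such that

$$\Big|\log\frac{P_{u_l(v)}(y)}{P_{u_l}(y)}-S_l(y)^\top v+\frac{|v|^2}2\Big|\le\kappa\quad\text{for all }|v|\le D. \tag{S10}$$

By Lemma 1(a), $\mathcal Y_l$ is overwhelming under every null parameter in the cell. We impose no bound on $S_l(y)$, because a generator may concentrate its output on the cells with the most unusual data.

#### The lower bound in (a)

Fix $R\ge1$ and $D>2R$. Since $N=0$, every null gene can have its own cell. Draw its coordinate $v_l$ uniformly from $|v|\le D$, independently across cells. For $h\in(0,1]$, put

$$f(v)=(1-|v|/h)_+,\qquad F_l(v)=f(v-v_l)\,\mathbf 1\{|v_l|\le D-2R\}.$$

Condition on all the data and on the generator's output. The posterior of $v_l$ depends only on that gene's counts $y$. If $y\in\mathcal Y_l$, then (S10) bounds its density by

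$$e^{2\kappa}\varphi(v-S)/Z,\qquad\text{where } S=S_l(y),\quad Z=\int_{|v|\le D}\varphi(v-S)\,dv .$$

We claim that for every $\tilde v$, the posterior mean of $(F_l*\varphi)(\tilde v)$ is at most

$$e^{2\kappa}\{(4\pi)^{-r/2}\|f\|_1+Ce^{-cR^2}\}. \tag{S11}$$

If $|S|\le D-R$, then $1/Z\le1+Ce^{-cR^2}$. The claim follows from $f*\varphi*\varphi\le(4\pi)^{-r/2}\|f\|_1$.

Otherwise put $t=|S|-D+R>0$. The ball $|v|\le D-2R$ lies in a half-space at distance $t+R$ from $S$, so its $N(S,\mathrm{Id})$ mass is at most $e^{-(t+R)^2/2}$. Integrating over the unit ball centered at $(D-R)S/|S|$ gives $Z\ge ce^{-(t+1)^2/2}$. The posterior probability that $F_l\ne0$ is therefore at most $Ce^{2\kappa}e^{-R^2/2}$. This proves (S11).

Each of the $p$ synthetic parameters lies in at most one cell. Averaging (S9) over the prior and letting $n\to\infty$ gives

$$e^{2\kappa}\{(4\pi)^{-r/2}\|f\|_1+Ce^{-cR^2}\}\ge\frac{1-2\epsilon}{\Lambda}\Big(1-\frac{2R}D\Big)^r(f*\varphi)(0)-2\epsilon-Ce^{-cR^2}.$$

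Let $\epsilon,\kappa\to0$, then $D\to\infty$, and then $R\to\infty$. Finally, $(f*\varphi)(0)/\|f\|_1\to(2\pi)^{-r/2}$ as $h\to0$. Hence $\Lambda\ge2^{r/2}$. Since $2^{r/2}q\le1/2$, this proves the lower bound in (a).

#### The lower bound in (b)

Fix a large integer $k$. Put $a=k^{-1/4}$, $R=C_1\sqrt{\log k}\ge2$ and $D=2R$, with $C_1$ to be chosen. Select $s$ so that $k$ divides $p-s$, and place $k$ null genes in each of $(p-s)/k$ cells. The cells fit provided

$$(N+1)D^r\le c_0k . \tag{S12}$$

Give each cell an independent uniform type $i\in\{0,1,2\}$. In a cell of type $i$, draw the $k$ coordinates independently from the following prior $\pi_i$ on the first coordinate axis:

- $\pi_0$ is the point mass at zero.
- $\pi_1$ has mass $1/2$ at each of $\pm a$.
- $\pi_2$ has mass $e^{-a^2}/(2\cosh a^2)$ at zero and mass $e^{a^2}/(4\cosh a^2)$ at each of $\pm2a$.

Define measures $\mu_i$ on $|v|\le D$ by

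$$\mu_i(g)=\frac3p\,\mathbb E\sum_{l\text{ of type }i}\ \sum_{j:\tilde\eta_j\in\mathcal C_l}g(\tilde v_j),$$

where the expectation includes the prior. Their total masses sum to at most $3$.

**Step 1: Domination forces approximate unbiasedness.** Let $f(v)=(1-|v|)_+$, $\bar f=f*\varphi$ and $\chi(v)=\min\{1,(R-|v|)_+\}$. Apply (S9) with $F_l=f$ on cells of type $i$ and $F_l=0$ elsewhere. Then do the same with $\chi-f$ in place of $f$.

We have $\chi*\varphi\le1$ everywhere and $\chi*\varphi\ge1-Ce^{-cR^2}$ on the supports of the priors. Recalling that $\Lambda\ge1$, we obtain

$$\mu_i(\bar f)\ge\pi_i(\bar f)-\Delta,\qquad\mu_i(1-\bar f)\ge\pi_i(1-\bar f)-\Delta,\qquad i=0,1,2,$$

where $\Delta=\Lambda-1+8\epsilon+Ce^{-cR^2}$. The six left sides sum to at most $3$, and the six $\pi_i$-terms sum to exactly $3$. So each left side is within $5\Delta$ of its $\pi_i$-term.

Put

$$h=\bar f(0)-\bar f=\bar f(0)(1-\bar f)-(1-\bar f(0))\bar f .$$

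Then $|\mu_i(h)-\pi_i(h)|\le5\Delta$. Both $f$ and $\varphi$ are radially decreasing, so $\bar f$ is largest at zero and $0\le h\le1$. The function $h$ is smooth and even, and

$$\partial_1^2h(0)=\int f(v)(1-v_1^2)\varphi(v)\,dv>0 .$$

For large $k$, it follows that

$$\mu_0(h)\le5\Delta,\qquad\mu_1(h)\ge ca^2-5\Delta,\qquad\mu_2(h)\le Ca^2+5\Delta. \tag{S13}$$

**Step 2: Nonnegativity prevents unbiasedness.** Put $L_i(S)=\int e^{S^\top v-|v|^2/2}\,d\pi_i(v)$. Writing $S^{(1)}$ for the first coordinate of $S$, direct calculation gives

$$L_0=1,\qquad L_1=e^{-a^2/2}\cosh(aS^{(1)}),\qquad L_2=L_1^2/\cosh a^2 .$$

These identities hold for every $S$. Also $(\cosh a^2)^k\le e^{ka^4/2}=e^{1/2}$.

Let $M_{l,i}$ be the marginal mass function of the $k$ count vectors in cell $l$, given type $i$. Choose $\kappa=1/(10k)$ in (S10). On $\mathcal Y_l^k$,

$$M_{l,1}\le e^{1/4+3k\kappa/2}\sqrt{M_{l,0}M_{l,2}}\le2\sqrt{M_{l,0}M_{l,2}} .$$

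Let $g_l(y)\in[0,p]$ be the conditional expectation of $\sum_{j:\tilde\eta_j\in\mathcal C_l}h(\tilde v_j)$, given the counts $y$ of the genes in cell $l$. Further conditioning on the type of cell $l$ does not change it, because the generator sees only the data and the cells are independent. Thus

$$\mu_i(h)=\frac1p\sum_l\sum_yg_l(y)M_{l,i}(y).$$

The terms with $y\notin\mathcal Y_l^k$ contribute at most $pe^{-c'n}=o(1)$. Cauchy–Schwarz now gives

$$\mu_1(h)\le2\sqrt{\mu_0(h)\,\mu_2(h)}+o(1). \tag{S14}$$

**Step 3: Conclusion.** Combining (S13) and (S14) and letting $n\to\infty$,

$$ca^2\le5\Delta+2\sqrt{5\Delta(Ca^2+5\Delta)} .$$

Hence $\Delta\ge c_2a^2=c_2k^{-1/2}$, where $c_2$ depends only on $r$. Let $\epsilon\to0$, and choose $C_1$ so that $Ce^{-cR^2}\le c_2/(2\sqrt k)$. Then

$$\Lambda\ge1+\frac{c_2}{2\sqrt k}.$$

Condition (S12) holds for $k=\lceil C_2\bar N(\log\bar N)^{r/2}\rceil$ with $C_2$ large. For such $k$ we also have $1+c_2/(2\sqrt k)\le2^{r/2}$, so the restriction $q\Lambda\le1/2$ in (S8) costs nothing. This proves the lower bound in (b) and completes the proof of Theorem 1. ∎

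### S1.4 Proof of Proposition 1

Assume (S8) along a subsequence for the generator $\tilde\eta_j=\hat\eta_j$. Place all null genes at an interior point $\eta$ of $H$. In Lemma 5, take

$$F(u)=f\big((nJ(\eta))^{1/2}(u-\eta)\big),\qquad f(v)=(1-|v|/h)_+ .$$

By Lemma 1(c), $\bar F(\eta)\to\mathbb Ef(Z)$, and $\mathbb E\bar F(\hat\eta_j)\to\mathbb Ef(Z+Z')$ for null $j$. Here $Z\sim N(0,\mathrm{Id})$ and $Z'\sim N(0,J^{1/2}\Sigma J^{1/2})$ are independent. The copies of the DE genes contribute at most $2\epsilon p$ to the synthetic sum.

Letting $\epsilon\to0$ gives $\Lambda\ge\mathbb Ef(Z)/\mathbb Ef(Z+Z')$. As $h\to0$, this tends to the ratio of the two densities at zero, which is $\det(\mathrm{Id}+J\Sigma)^{1/2}$. Continuity extends the bound to all $\eta\in H$. Finally, $\Sigma\succeq J^{-1}$, so the determinant is at least $2^r$. ∎
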